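\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Decay rates of localized modes of the random Green's matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the decay rates of localized modes of the random Green's matrix. This matrix describes scalar waves among identical point scatterers placed at random, at fixed density, in a sphere of radius $R\to\infty$. We consider eigenvalues $\Lambda$ in any range of $\Re\Lambda<0$ where the infinite medium attenuates waves exponentially, and we check that such a range exists at high density. There we prove that a localization length $\xi$ exists, and that all but a vanishing fraction of the modes with bounded decay rate $\Gamma$ obey $\ln\Gamma=-2d/\xi+o(R)$, where $d$ is the depth of the mode. This establishes the law $p(\Gamma)\propto\Gamma^{-1}(1+\xi\ln\Gamma/2R)^2$, in the sense of a limit distribution for $\ln\Gamma/R$.
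\end{abstract}

\maketitle

\section{Introduction}

Non-Hermitian random matrices arise whenever waves can escape from a disordered system. The real part of an eigenvalue gives the frequency of a mode, and the imaginary part gives the rate $\Gamma$ at which the mode leaks out. Among Euclidean random matrices \cite{mpz}, the standard example is the random Green's matrix, which governs multiple scattering by resonant point scatterers \cite{foldy,rusek}. For scalar waves in three dimensions, simulations find a band of Anderson-localized eigenvectors once the density is high enough \cite{ss14,ss18}.

How localization shows up in the eigenvalues has been debated. A mode at depth $d$ with localization length $\xi$ should have $\Gamma\approx e^{-2d/\xi}$, which suggests the distribution $p(\Gamma)\propto1/\Gamma$ \cite{terraneo,weiss}. Pinheiro \emph{et al.} \cite{pinheiro} observed this power law for the Green's matrix and proposed it as a signature of localization. Goetschy and Skipetrov \cite{gs} developed an approximate theory of the eigenvalue density and found the same power law in dilute clouds, where no localization is expected. They left open whether localization is visible in the eigenvalue density at all.

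Rigorous results cover only part of this picture. Localization is known for Poisson potentials \cite{ghk}, for point interactions of random strength on a lattice \cite{hkk}, and for resonator crystals with random material parameters \cite{ammari}. The density of states of Poisson point interactions is studied in Ref.~\cite{kmn}. Localization, however, only bounds $\Gamma$ from above. The law of decay rates needs a matching lower bound, so destructive interference must be excluded all the way from the center of a mode to the far field. In one dimension transfer matrices make this possible \cite{klopp}. Below the spectrum, where the Green's function is positive, exact decay rates follow from subadditivity \cite{sznitman}. Neither tool applies here, and deterministic unique continuation gives only $\exp(-Cd^{4/3}\ln d)$ even for bounded potentials \cite{bk}.

In this paper we prove the matching bounds for the Green's matrix itself, whose only randomness is in the positions of identical scatterers. We obtain the exact exponential rate of the tails of the modes, the exact exponential order of their decay rates, and the resulting limit distribution. The results hold wherever $\Re\Lambda<0$ and the medium attenuates waves exponentially in probability. We verify this condition in a dense cloud. We know of no earlier proof of such a law for a continuum medium in more than one dimension.

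\section{Foundations of the point-scatterer model}

We choose the unit of length so that the density is $\rho=1$, and we fix the wave number $k=2\pi/\lambda_0$. Let $X$ be a Poisson process of unit intensity in $\mathbb R^3$, let $X_R=X\cap B(0,R)$, and let $N=|X_R|$. The depth of a point is $d(x)=R-|x|$. We write $\|\psi\|_U$ for the norm in $L^2(U)$ and $\|\psi\|_x=\|\psi\|_{B(x,1)}$. Adding a point to a set $Y$ or removing one is written $Y\pm x$.

Put $g(x)=e^{ik|x|}/|x|$. For a finite set $Y$, let $M_Y$ be the symmetric matrix with entries $g(y-y')$ off the diagonal and $ik$ on it. The Green's matrix $A$ of Ref.~\cite{gs} is given by $M_{X_R}=k(A+i)$. The eigenvalues of $M_{X_R}$, counted with algebraic multiplicity, are thus
\begin{equation}
\zeta_n=E_n+i\Gamma_n,\qquad E_n=k\Re\Lambda_n,\qquad \Gamma_n=k(\Im\Lambda_n+1).
\end{equation}
They obey $\Gamma_n\ge0$, because $S_Y=\Im M_Y$ satisfies
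\begin{equation}
u^*S_Yu=k\Big\langle\Big|\sum_{y\in Y}u_ye^{ik\omega\cdot y}\Big|^2\Big\rangle_\omega ,
\label{flux}
\end{equation}
where the average is over unit vectors $\omega$.

A \emph{$\zeta$-field} for the configuration $Y$ in an open set $U$ is a solution of
\begin{equation}
(\Delta+k^2)\psi=-4\pi\sum_{y\in Y\cap U}u_y\delta_y,\qquad
\psi(x)=u_y\big(|x-y|^{-1}+\zeta\big)+o(1)\quad(x\to y).
\end{equation}
We call the $u_y$ its charges. A unit eigenvector $u_n$ defines the \emph{mode} $\psi_n=\sum_yu_{n,y}\,g(\cdot-y)$, which is a $\zeta_n$-field. With $g_x=(g(x-y))_{y\in Y}$ and $e_\omega=(e^{ik\omega\cdot y})_{y\in Y}$, the Green's function and the scattering states are
\begin{equation}
G_Y(x,x';\zeta)=g(x-x')-g_x^T(M_Y-\zeta)^{-1}g_{x'},\qquad
\phi^\omega_Y(x;\zeta)=e^{ik\omega\cdot x}-g_x^T(M_Y-\zeta)^{-1}e_\omega .
\end{equation}
Both are $\zeta$-fields in $x$, the first away from its source $x'$. We also need the Schur complement
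\begin{equation}
F_Y(x;\zeta)=ik-\zeta-g_x^T(M_Y-\zeta)^{-1}g_x=\frac{\det(M_{Y+x}-\zeta)}{\det(M_Y-\zeta)} .
\label{schur}
\end{equation}
It equals $v^*(M_{Y+x}-\zeta)v$ for $v=(1,-(M_Y-\zeta)^{-1}g_x)$, so
\begin{equation}
\Im F_Y(x;\zeta)\ge-\Im\zeta\qquad\text{when }\Im\zeta<0 .
\label{herg}
\end{equation}
If $\zeta$ is an eigenvalue of $M_{Y+x}$ but not of $M_Y$, then $v$ is its eigenvector. The mode is proportional to $G_Y(\cdot,x;\zeta)$, and Eq.~(\ref{flux}) gives
\begin{equation}
\|v\|^2\,\Im\zeta=k\big\langle|\phi_Y^\omega(x;\zeta)|^2\big\rangle_\omega .
\label{width}
\end{equation}

Finally, we say that $(x,L)$ is \emph{$\mu$-opaque} at $\zeta$ if every $\zeta$-field for $X$ in $B(x,2L)$ satisfies
$\|\psi\|_{B(x,L)}\le e^{-\mu L}\|\psi\|_{B(x,2L)}$. For $E<0$ we define
\begin{equation}
m(E)=\sup\Big\{\mu\ge0:\ \limsup_{L\to\infty}\mathbb P\big[(0,L)\text{ is $\mu$-opaque at }E\big]=1\Big\},\qquad
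\cL=\{E<0:\ m(E)>0\}.
\end{equation}
We call $\cL$ the localized regime. Its definition involves only upper bounds on fields, with no rate of convergence for the probability.

\section{Decay rates in the localized regime}

Our first result shows that $\xi=1/m$ is the exact localization length and that it fixes the decay rates mode by mode.

\begin{theorem}\label{t1}
The set $\cL$ is open, and $m$ is finite and continuous on it. Let $I\subset\cL$ be a compact interval and let $\eps>0$. With probability $1-O(R^{-3})$, all but at most $\eps R^3$ of the eigenvalues with $E_n\in I$ and $\Gamma_n\le1$ are simple and have a center $x_n\in X_R$, of depth $d_n$, such that
\begin{equation}
\big|\ln\Gamma_n+2m(E_n)\,d_n\big|\le\eps d_n .
\label{main1}
\end{equation}
For the same eigenvalues and all $z\in\Z^3$ with $R^{1/2}\le|z-x_n|\le d_n-R^{1/2}$,
\begin{equation}
\big|\ln\|\psi_n\|_z+m(E_n)|z-x_n|\big|\le\eps|z-x_n| ,
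\label{main2}
\end{equation}
and for all $y\in X_R$,
\begin{equation}
|u_{n,y}|\le\exp\big[R^{1/2}-(m(E_n)-\eps)\min(|y-x_n|,d_n)\big].
\label{main3}
\end{equation}
\end{theorem}

The event $N=\lfloor4\pi R^3/3\rfloor$ has probability of order $R^{-3/2}$. Theorem~\ref{t1} therefore also holds, with probability $1-O(R^{-3/2})$, for this fixed number of independent uniform points.

\begin{theorem}\label{t2}
There is a deterministic measure $\nu$, giving positive mass to every open interval in $\cL$, with the following property. For every continuous $\varphi$ with compact support in $\cL$ and every $t\ge0$,
\begin{equation}
\frac1N\sum_{n:\ \Gamma_n\le\exp[-2t\,m(E_n)R]}\varphi(E_n)\ \longrightarrow\ (1-t)_+^3\int\varphi\,d\nu
\label{law}
\end{equation}
in probability as $R\to\infty$.
\end{theorem}

Thus the variable $-\xi\ln\Gamma/2R$ has the limiting density $3(1-t)^2$ on $[0,1]$. In terms of $\Gamma$ this reads
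\begin{equation}
p(\Gamma)=\frac{3\xi}{2R}\,\frac1\Gamma\Big(1+\frac{\xi\ln\Gamma}{2R}\Big)^2,\qquad e^{-2R/\xi}<\Gamma<1 .
\label{pgamma}
\end{equation}
We prove Eq.~(\ref{pgamma}) in the integrated sense (\ref{law}), not as a pointwise formula for a density.

The lower bounds rest on close pairs of scatterers, which we call dimers. A dimer at $p$ with small separation $t$ acts as a single weak scatterer of adjustable strength: it changes $G(x,y)$ by $-2t\,G(x,p)G(p,y)$ to first order. Since $t$ is random, $|G(x,y)|$ is rarely much smaller than $|G(x,p)G(p,y)|$. Hence $-\ln|G|$ obeys an approximate triangle inequality, although $G$ changes sign (Appendix~\ref{aC}). This gives the exact decay rate at fixed $E$ (Appendix~\ref{aD}). An eigenvalue depends on all the positions, so it cannot be treated as a fixed parameter. We show that it becomes a typical value of $E$ once one suitable scatterer is removed. A chain of dimers then carries the lower bound from that scatterer to the far field (Appendix~\ref{aE}). Appendix~\ref{aF} proves Theorem~\ref{t2}. The upper bounds that we need are derived in Appendix~\ref{aA}.

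\section{Example: a dense cloud}

\subsection{Extent of the localized regime}

The next result, proved in Appendix~\ref{aB}, makes Theorems~\ref{t1} and \ref{t2} unconditional at high density.

\begin{theorem}\label{t3}
For every $\eps\in(0,1)$ there is $a_\eps>0$ such that $0<a\le a_\eps$ and $k^2\le(1-\eps)4\pi a$ imply
$m(-1/a)\ge(1-\eps)\sqrt{4\pi a-k^2}$.
\end{theorem}

In the variables of Ref.~\cite{gs}, the localized regime therefore contains the interval
\begin{equation}
-(1-\eps)\frac{\rho\lambda_0^3}{2\pi^2}\le\Re\Lambda\le-C_\eps(\rho\lambda_0^3)^{1/3},
\label{gap}
\end{equation}
which is nonempty for large $\rho\lambda_0^3$. We do not estimate $C_\eps$, so the theorem does not cover the densities used in simulations. Still, at $\rho/k^3=0.4$ the value $-\rho\lambda_0^3/2\pi^2\approx-5.0$ is close to the mobility edge $-4.8\pm0.2$ computed in Ref.~\cite{ss18}.

\subsection{Localization and the eigenvalue density}

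By Theorem~\ref{t2}, every window in (\ref{gap}) contains a positive fraction of all eigenvalues, exponentially close to the line $\Im\Lambda=-1$. Their distribution follows the power law of Ref.~\cite{pinheiro}, multiplied by a geometric factor, over a number of decades proportional to $R$. Its cutoff determines $\xi$. The localization length can thus be read from the eigenvalues alone, provided that they are plotted on a logarithmic scale. This is compatible with the objection of Ref.~\cite{gs}, which concerns decay rates that are not exponentially small.

\section{Conclusion}

For the scalar Green's matrix at $\Re\Lambda<0$, exponential attenuation implies an exact localization length and the law (\ref{law}) for the decay rates. The hypothesis holds on the interval (\ref{gap}). We have not determined the decay rates of the vanishing fraction of modes near the surface, the corrections of order $o(R)$ to $\ln\Gamma$, or whether the bound of Theorem~\ref{t3} is asymptotically an equality. We make no claim outside $\cL$ or for vector waves.

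\appendix

\section{Upper bounds at fixed $E$}\label{aA}

Below, $C$ and $c$ are positive constants. An event that depends on a large length holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability smaller than every inverse power of that length. Such bounds will be uniform in the points involved and locally uniform in $E$, so polynomially many of them can be used together. We use the Mecke formula $\EE\sum_{x\in X}h(x,X-x)=\int\EE\,h(x,X)\,dx$ \cite{lp}. If $(\Delta+k^2)\psi=-4\pi u\delta_y$ in $B(y,\delta)$ with $\delta\le1$, averaging over spheres gives
\begin{equation}
|u|\le C\delta^{-1/2}\|\psi\|_{B(y,\delta)},\qquad\text{and}\qquad |\psi(y)|\le C\delta^{-3/2}\|\psi\|_{B(y,\delta)}\ \text{ if }u=0 .
\label{point}
\end{equation}

The first lemma is a fractional moment bound in the spirit of Ref.~\cite{am}, with a dilation in place of a random coupling. The constants in Lemmas~\ref{weg} and \ref{rep} are absolute.

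\begin{lemma}\label{weg}
For $E<0$ and $L\ge1$, $\EE\,\|(M_{X_L}-E)^{-1}\|^{1/2}\le CL^9|E|^{-1/2}$.
\end{lemma}

\begin{proof}
Let $M_Z(\kappa)$ be the matrix at wave number $\kappa$, and let $Q_Z(t)=M_Z(tk)+t|E|$. For $t>0$ we have $Q_Z(t)=t(M_{tZ}-E)$. For $\kappa$ in the open first quadrant, the resolvent identity shows that $\Im M_Z(\kappa)$ is $\Im\kappa^2/4\pi$ times the Gram matrix of the functions $e^{i\kappa|x-y|}/|x-y|$. Hence, in that quadrant,
\begin{equation}
\Im Q_Z(t)\ge|E|\Im t .
\label{dil}
\end{equation}
For a unit vector $v$, the function $h(t^2)=iv^*Q_Z(t)^{-1}v$ therefore has positive real part in the upper half-plane, and $|h(i)|\le\sqrt2/|E|$. The harmonic function $\Re h^{1/2}$ dominates $|h|^{1/2}/\sqrt2$, so $\int_0^1|h(w)|^{1/2}dw\le C|E|^{-1/2}$.

Given $|X_L|=n\ge1$, write $X_L=tZ$ with $t=\max_{y\in X_L}|y|/L$. Then $t^2$ is independent of $Z$ and has density at most $3n/2$. Polarization and a sum over the entries bound the conditional expectation by $Cn^3|E|^{-1/2}$.
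\end{proof}

Since $\|(M_Y-\zeta)u\|\ge|\Im\zeta|\,\|u\|$ for $\Im\zeta\le0$, a bound $\|(M_Y-E)^{-1}\|\le K$ implies
\begin{equation}
\|(M_Y-\zeta)^{-1}\|\le3K\qquad\text{for }\Im\zeta\le0,\quad|\Re\zeta-E|\le1/4K .
\label{strip}
\end{equation}

\begin{lemma}\label{rep}
Let $M_Y-\zeta$ be invertible, and let $\psi$ be a $\zeta$-field for $Y$ in a ball $B(b,r)$, $r\ge2$, that contains $n$ points of $Y$. There is a function $f$ supported in $\mathcal S=B(b,r)\setminus B(b,r-1)$, with $\|f\|_{\mathcal S}\le C(1+k+n)^2\|\psi\|_{\mathcal S}$, such that $\psi=\int G_Y(\cdot,y;\zeta)f(y)\,dy$ on $B(b,r-1)$.
\end{lemma}

\begin{proof}
The shell $\mathcal S$ contains a concentric shell of width $1/(n+1)$ free of points. Let $\chi$ drop from $1$ to $0$ in its middle third, and put $f=-[\Delta,\chi]\psi/4\pi$. The interior gradient estimate bounds $f$. As $\chi\psi$ has compact support, $\chi\psi=g*f+\sum\chi(y)u_yg(\cdot-y)$. The conditions at the points of $Y$ read $(M_Y-\zeta)(\chi u)=-(g*f)|_Y$.
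\end{proof}

The next lemma is a version of multiscale analysis \cite{fs,gk}.

\begin{lemma}\label{msa}
For $\eps\in(0,\frac12)$ there are $p,\ell_*>0$, depending only on $\eps$, with the following property. Suppose that $E<0$, $\ell_0\ge\ell_*+k+2/|E|$, $\mu\ell_0\ge\ln^5\ell_0$, and $(0,\ell_0)$ is $\mu$-opaque at $E$ with probability greater than $1-p$. Then there are $w,c>0$ such that for $\alpha\in\{2,4\}$, $|E'-E|\le w$ and all large $L$, with probability at least $1-\exp(-c\ln^\alpha L)$, the pair $(0,L)$ is $(1-\eps)\mu$-opaque at every $\zeta$ with
\begin{equation}
|\Re\zeta-E'|\le\min\{w,\exp(-2\ln^\alpha L)\},\qquad|\Im\zeta|\le w .
\label{window}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{point}) and interior estimates, a bounded sequence of $\zeta_i$-fields with $\zeta_i\to E$ has a subsequence that converges in $L^2_{\rm loc}$ to an $E$-field. So, after an arbitrarily small decrease of $\mu$, the hypothesis holds simultaneously for all $|\zeta-E|\le3w$, if $w$ is small.

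Call $(y,\ell)$ bad if it fails to be $\mu$-opaque at some $\zeta$ in the window (\ref{window}) of scale $\ell$, and let $p_\ell$ be the probability of this. Let $C\le J\le\ell$ and $J\ell\le L\le J^3\ell$. The grid $(\ell/J)\Z^3$ has at most $CJ^{12}$ points in $B(0,2L)$. By independence and Lemma~\ref{weg}, the following two statements hold outside an event of probability $CJ^{24}p_\ell^2+\exp(-\frac13\ln^\alpha\ell)$. All bad grid points lie within $4\ell$ of one grid point $b$. The set $Y=X\cap B(b,15\ell)$ has at most $\ell^4$ points, and $\|(M_Y-E')^{-1}\|\le\exp(\ln^\alpha\ell)$.

Let $\psi$ be a $\zeta$-field in $B(0,2L)$. By complex conjugation we may take $\Im\zeta\le0$. Put $q=CJ^{3/2}e^{-\mu\ell}$. The norm of $\psi$ on a union of balls $B(y,\ell)$ with non-bad grid centers is at most $q$ times its norm on the union of the doubled balls. If $B(b,21\ell)\subset B(0,2L)$, we apply Lemma~\ref{rep} and (\ref{strip}) in $B(b,15\ell)$, and then this remark twice. Provided $\mu\ell\ge\frac12\ln^5\ell$, we get
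\[
\|\psi\|_{B(b,5\ell)}\le\exp(2\ln^\alpha\ell)\,q^2\|\psi\|_{B(b,21\ell)}\le q\|\psi\|_{B(b,21\ell)} .
\]
The ball $B(0,r)$ is covered by balls $B(y,\ell)$ with grid centers $|y|\le r-\ell+2\ell/J$. Therefore
$\|\psi\|_{B(0,r)}\le2q\|\psi\|_{B(0,r')}$ whenever $r\ge L$, $r'=r+\ell+2\ell/J\le2L$ and $|r-|b||>21\ell$. For the remaining $r$ we use monotonicity. So $(0,L)$ is opaque with rate $(1-50/J)(\mu-C\ell^{-1}\ln J)$.

Iterate with $J_j=2^jJ_0$ and $\ell_{j+1}=J_j\ell_j$. For large $J_0$ and $\ell_*$ the total loss of rate is below $\eps\mu/2$. The numbers $\pi_j=2^{25}CJ_j^{24}p_{\ell_j}$ satisfy
$\pi_{j+1}\le\pi_j^2/2+\exp(-\frac14\ln^\alpha\ell_j)$, and $\pi_0\le\frac12$ if $p$ is small. Since $\ln\ell_{j+1}/\ln\ell_j\to1$, induction gives $\pi_j\le\exp(-c\ln^\alpha\ell_j)$. Every large $L$ lies in some interval $[J_j\ell_j,J_j^3\ell_j]$.
\end{proof}

In particular, $m$ is lower semicontinuous and $\cL$ is open. From now on we put
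\[
s=R^{10^{-7}},\qquad\sigma=s^{20}.
\]
Let $E\in\cL$ and $0<\mu<m(E)$. Apply Lemma~\ref{msa} around all lattice points, halving integer radii repeatedly down to a scale between $s/8$ and $s/4$. With probability $1-\exp(-c\ln^\alpha R)$, every $\zeta$-field in a ball $B(x,r)\subset B(0,R)$, with $r\ge1$ and $|\zeta-E|\le\exp(-2\ln^\alpha R)$, then satisfies
\begin{equation}
\|\psi\|_x\le e^{-\mu(r-s)}\|\psi\|_{B(x,r)} .
\label{decay}
\end{equation}

The difference of the Green's functions of two balls, with the same source, is a field in their intersection. By Lemmas~\ref{weg} and \ref{msa}, Eq.~(\ref{strip}) and the Borel--Cantelli lemma, $G_{X_L}$ and $F_{X_L}$ therefore converge almost surely, along the integers, to limits $G$ and $F$. The convergence is locally uniform off $X$, together with derivatives, and uniform in $\zeta\in E-i[0,w]$. The limits do not depend on the center of the balls, so their law is invariant under Euclidean motions. They are real at $\zeta=E$, since $\Im G_{X_L}(\cdot,y;E)$ is a field. For a ball $B\supset B(x,L)$ of radius at most $L^{100}$, and $|y-x|\le L$, the same argument gives w.o.p.
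\begin{equation}
|G_{X\cap B}(x,y)-G(x,y)|+|F_{X\cap B}(x)-F(x)|\le e^{-cL}.
\label{loc}
\end{equation}

\section{Opacity of a dense cloud}\label{aB}

We prove Theorem~\ref{t3} by an energy estimate of the kind used for many small obstacles \cite{rt}. Let $a\to0$, and put $\kappa^2=4\pi a-k^2\ge4\pi\eps a$, $L=a^{-0.55}$, $b=a^{0.7}$ and $h=a^{-0.05}$. With probability tending to one, the points of $X_{2L}$ are $a^{0.6}$ apart. Likewise, each cube of a grid of mesh $h$ that meets $B(0,2L)$ contains $(1+o(1))h^3$ of the balls $B(y,b)$, $y\in X$.

Let $\langle f\rangle_y$ be the mean of $f$ over $\partial B(y,b)$. In a cube that contains this ball, the trace and Sobolev inequalities show that $\langle f\rangle_y$ differs from the mean over the cube by at most $Cb^{-1/2}\|\nabla f\|$. Since $ah^3/b\to0$, the Poincar\'e inequality in each cube gives, for real $f\in H^1_0(B(0,2L))$,
\begin{equation}
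\mathcal Q(f):=\|\nabla f\|^2+4\pi a\sum_y\langle f\rangle_y^2\ge(1-o(1))\,4\pi a\|f\|^2 .
\label{poin}
\end{equation}

Let $\psi$ be a field in $B(0,2L)$ at $E=-1/a$. We may take it real, with norm one. In $B(0,2L-1)$ put
$\tilde\psi=\psi-\sum_yu_y(|x-y|^{-1}-b^{-1})_+$. This function is locally in $H^1$, has norm at most $C$ by (\ref{point}), and satisfies
$-\Delta\tilde\psi=k^2\psi+4\pi\sum_yu_y\langle\cdot\rangle_y$. Moreover
\[
\langle\tilde\psi\rangle_y=u_y\Big(\frac{\cos kb}{b}-\frac{\sin kb}{akb}\Big),\qquad\text{so}\qquad u_y=-(1+o(1))\,a\langle\tilde\psi\rangle_y .
\]
Let $\theta(x)$ be the infimum, over paths from $B(0,L)$ to $x$, of the length spent outside the balls $B(y,b)$. This function is $1$-Lipschitz and constant on each small ball. By the separation of the points, it exceeds some $\theta_*=(1-o(1))L$ outside $B(0,2L-2)$. Put $\mu=(1-\eps/4)\kappa$, $\chi=(e^{-\mu\theta}-e^{-\mu\theta_*})_+$ and $f=\chi\tilde\psi$. Then $\|\chi\psi-f\|^2\le Cab\,\mathcal Q(f)$. Testing the equation with $\chi^2\tilde\psi$ gives
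\[
(1-o(1))\mathcal Q(f)-k^2\|f\|^2\le\|\tilde\psi\,\nabla\chi\|^2\le\mu^2\big(\|f\|+Ce^{-\mu\theta_*}\big)^2 .
\]
By (\ref{poin}) the left side is at least $(1-o(1))\kappa^2\|f\|^2$. Hence $\|f\|$, then $\mathcal Q(f)^{1/2}$, and then $\|\psi\|_{B(0,L)}$ are at most $C_\eps e^{-\mu\theta_*}$. So $(0,L)$ is $(1-\eps/2)\kappa$-opaque with probability tending to one. Since $\kappa L\ge c_\eps a^{-0.05}\gg\ln^5L$, Lemma~\ref{msa} completes the proof. \qed

\section{Lower bounds from dimers}\label{aC}

Put $\varrho=1/100$. We begin with a crude unique continuation estimate that allows point sources.

\begin{lemma}\label{uc}
Let $W$ be large. Suppose that $(\Delta+k^2)\psi=-4\pi\sum_{j=1}^nu_j\delta_{x_j}$ in $B(x,100W)$, with $n\le W^5$ and $|x_i-x_j|\ge e^{-W}$ for $i\ne j$. If $\|\psi\|_{B(x,100W)}\le e^D\|\psi\|_x$ with $D\ge1$, then
$\|\psi\|_{B(b,\varrho)}\ge e^{-W^{15}D}\|\psi\|_x$ whenever $|b-x|\le W$.
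\end{lemma}

\begin{proof}
Normalize $\|\psi\|_{B(x,100W)}=1$, and suppose that $\beta=\|\psi\|_{B(b,\varrho)}<e^{-W^{15}D}$. Let $\delta=W^{-6}$. By a volume count, we can place the origin in $B(b,\varrho/2)$ at distance at least $\delta$ from all the $x_j$ and from all lines through two of them. The directions $\omega_j=x_j/|x_j|$ then satisfy $|\omega_i\times\omega_j|\ge e^{-2W}$.

We first bound the charge at a point, say $x_1$, with $|x_1|\le12W$. Choose an orthonormal frame in which $|e_3\cdot\omega_1|\le\frac12$ and $e_3$ makes an angle at least $\delta$ with all $\pm\omega_j$ and $\pm\omega_i\times\omega_j$. Let $\mathbf n(t)=e_1+i(e_2\cos t+e_3\sin t)$ and $f_j(t)=\mathbf n(t)\cdot\omega_j$. Then $|f_1(0)|\ge\sqrt3/2$ and $|f_j(0)|\ge\delta/2$. The numbers $\theta_j=f_j'(0)/f_j(0)$ satisfy $|\theta_i-\theta_j|\ge|e_3\times(\omega_i\times\omega_j)|\ge e^{-3W}$.

For $0\le r<n$, the quantity $\mathcal W_{rj}=f_j(0)^{-l}(f_j^l)^{(r)}(0)$ is a polynomial in $l$ of the form $\theta_j^rl^r$ plus lower powers. For integers $l\ge1$ it is bounded by $(2l/\delta)^r$. Thus $\det\mathcal W$ has degree $n(n-1)/2$ in $l$, and its leading coefficient is the Vandermonde determinant of the $\theta_j$. Taking a finite difference of that order, we find an integer $l\in[W^{14}D,2W^{14}D]$ with $|\det\mathcal W|\ge(e^{-3W}/2)^{n^2}$. By Cramer's rule, $\|\mathcal W^{-1}\|\le l^{CW^{11}}$.

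Let $\eta_l(r)$ be the multiple of the spherical Neumann function $y_l(kr)$ that behaves as $r^{-l-1}$ at the origin. Its power series gives $\eta_l(r)=(1+o(1))r^{-l-1}$ for $r\le51W$. Since $\mathbf n\cdot\mathbf n=0$, the function $v(y)=\eta_l(|y|)(\mathbf n(t)\cdot y/|y|)^l$ solves the Helmholtz equation for $y\ne0$. Test the equation for $\psi$ with $\chi v$, where $\chi=1$ for $\delta\le|y|\le50W$ and $\chi=0$ outside $\delta/2\le|y|\le50W+1$. We obtain, for all real $t$,
\[
\Big|\sum_j\chi(x_j)u_j\eta_l(|x_j|)f_j(t)^l\Big|\le lW^C\big[\beta(2/\delta)^l+(50W)^{-l}\big].
\]
The sum is a trigonometric polynomial of degree $l$, so Bernstein's inequality bounds its derivatives at $t=0$. Inverting $\mathcal W$ gives
$|u_1|\le l^{W^{12}}(\beta W^{8l}+2^{-l})\le e^{-W^{13}D}$.

Now $h=\psi-\sum_{|x_j|\le12W}u_jg(\cdot-x_j)$ solves the Helmholtz equation in $B(0,12W)$. Its norm is at most $2$ there, and at most $e^{-W^{12}D}$ on $B(0,\varrho/2)$. Apply the three-ball inequality to the harmonic function $h(y)e^{ky_4}$ on $\mathbb R^4$, with radii $\varrho/2$, $3W$ and $12W$. It gives $\|h\|_x\le\exp(CW-cW^{12}D/\ln W)$, which contradicts $\|\psi\|_x\ge e^{-D}$.
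\end{proof}

A point $b\in\Z^3$ \emph{carries a dimer} if $X\cap B(b,2)$ consists of two points $p$ and $q=p+te$, with $|p-b|\le\varrho$, $0<t\le\varrho$ and $|e|=1$. Let $\cP$ consist of $\Z^3\cap B(0,R)$ and at most three further deterministic points of $B(0,R)$. W.o.p.\ $X_R$ is \emph{regular}, by which we mean:
\begin{itemize}
\item every unit ball contains at most $s$ of its points;
\item its points are at least $e^{-s}$ away from each other and from $\cP$;
\item every ball $B(x,s)\subset B(0,R)$ contains three disjoint balls $B(b,2)$ whose centers carry dimers.
\end{itemize}
One of these three balls avoids any two given sources. The \emph{standing assumptions} of this Appendix are that $X_R$ is regular, $Y$ is $X_R$ or $X_R$ with one point removed, all sources lie in $\cP$ or at the removed point, $|\zeta|\le R$, and $\|(M_Y-\zeta)^{-1}\|\le e^s$. Every Green's function or scattering state $\psi$ then has
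\[
V_\psi(x):=3s-\ln\|\psi\|_x\ge0 .
\]
For $\psi=G_Y(\cdot,y)$, Eq.~(\ref{point}) gives $\|\psi\|_y\ge ce^{-s/2}$. Lemma~\ref{uc} with $D=4s$ then yields
\begin{equation}
V_\psi(x)\le\max(s,|x-y|)^{17}\qquad(x\in B(0,R)).
\label{crude}
\end{equation}
For $D\ge1$, we say that $\psi$ has \emph{growth at most $D$ at $x$} if $\|\psi\|_{B(x,100s)}\le e^D\|\psi\|_x$. The growth is always at most $V_\psi(x)+s$.

We use the Cartan--Remez inequality \cite{brudnyi,nsv} in the following form. Let $f$ be holomorphic in the unit ball of $\mathbb C^n$, with $|f|\le1$, and with $|f|\ge e^{-D}$ at some point of the ball of radius $\frac14$, where $D\ge1$. Then the real points of the latter ball at which $|f|\le e^{-\tau D}$ have measure at most $C_ne^{-c_n\tau}$. Estimates of this type were used to prove Wegner bounds in Ref.~\cite{bourgain}.

\begin{lemma}\label{glue}
Fix $b\in\Z^3$, a set $Y_0$ outside $B(b,2)$, and $\zeta$ with $\|(M_{Y_0}-\zeta)^{-1}\|\le e^s$. Fix a source $y_1\notin B(b,2)$, and either a second source $y_2\notin B(b,2)$, $y_2\ne y_1$, or a direction $\omega$. For all dimers $(p,t,e)$ at $b$ outside a set of measure $Ce^{-cs}$, the following holds. Suppose that $Y=Y_0+p+q$ satisfies the standing assumptions. Let $\psi_1=G_Y(\cdot,y_1)$, and let $\psi_2$ be $G_Y(\cdot,y_2)$ or $\phi^\omega_Y$. If both have growth at most $D$ at a point $x$ with $|x-b|\le s$, then
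\begin{equation}
|\psi_2(y_1)|\ge e^{-s^{18}D}\|\psi_1\|_x\|\psi_2\|_x .
\end{equation}
\end{lemma}

\begin{proof}
A superscript $0$ refers to $Y_0$. Let $\mathcal M$ be the $2\times2$ matrix with diagonal $F^0(p),F^0(q)$ and off-diagonal entries $G^0(p,q)$. Its inverse is a block of $(M_Y-\zeta)^{-1}$. With $a_i=(\psi_i^0(p),\psi_i^0(q))^T$, the Schur formula gives
\begin{equation}
\psi_i=\psi_i^0-\big(G^0(\cdot,p),G^0(\cdot,q)\big)\mathcal M^{-1}a_i,\qquad
\psi_2(y_1)=H-a_1^T\mathcal M^{-1}a_2,\quad H=\psi_2^0(y_1).
\label{krein}
\end{equation}
Fix $e$. Put $K=tG^0(p,q)=e^{ikt}-t\,g_p^T(M_{Y_0}-\zeta)^{-1}g_q$ and $\Delta_0=K^2-t^2F^0(p)F^0(q)$. Then
\[
\Delta_0\,\mathcal M^{-1}=\begin{pmatrix}-t^2F^0(q)&tK\\ tK&-t^2F^0(p)\end{pmatrix}.
\]
A Helmholtz solution in $B(b,1)$ extends to the complex ball of radius $\frac14$, where it is bounded by $C$ times its $L^2$ norm. Hence $\Delta_0$ and $\mathcal N=\Delta_0\,\psi_2(y_1)$ are holomorphic in $(p,t)$ on the ball of radius $10\varrho$ about $(b,0)$ in $\mathbb C^4$. There $|\Delta_0|\le e^{5s}$, and
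\begin{equation}
\mathcal N(p,0)=H,\qquad\partial_t\mathcal N(p,0)=H\,\partial_t\Delta_0(p,0)-2\psi_1^0(p)\psi_2^0(p).
\label{deriv}
\end{equation}

Let $\beta_i=\sup_{B(b,2\varrho)}|\psi_i^0|$ and $D_0=s+\max_i\ln_+(\|\psi_i^0\|_b/\beta_i)$. These numbers do not depend on the dimer. On the whole complex ball, $|\mathcal N|\le e^{CD_0}(|H|+\beta_1\beta_2)$. The Cartan--Remez inequality, applied to each factor, gives a point $p\in B(b,2\varrho)$ with $|\psi_1^0(p)\psi_2^0(p)|\ge e^{-CD_0}\beta_1\beta_2$. By (\ref{deriv}) and Cauchy's estimate, $|\mathcal N(p,t)|\ge e^{-CD_0}(|H|+\beta_1\beta_2)$ for some complex $|t|\le\varrho$. Applying the inequality to $\mathcal N$, we find that outside a set of measure $Ce^{-cs}$,
\[
|\psi_2(y_1)|\ge e^{-sD_0}\beta_1\beta_2 .
\]

It remains to estimate $\beta_i$ and $D_0$. The vector $-\mathcal M^{-1}a_i$ consists of the charges of $\psi_i$ at $p$ and $q$. So (\ref{krein}) and (\ref{point}) give
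\begin{equation}
\|\psi_i^0\|_b\le e^{3s}\|\psi_i\|_b\le e^{3s+D}\|\psi_i\|_x,\qquad\|\psi_i\|_{B(b,\varrho)}\le e^{4s}\beta_i .
\label{compare}
\end{equation}
Lemma~\ref{uc} with $W=s$ now shows that $\beta_i\ge e^{-2s^{15}D}\|\psi_i\|_x$ and $D_0\le s^{16}D$.
\end{proof}

The process inside $B(b,2)$ is independent of the process outside. Hence, w.o.p., the conclusion of Lemma~\ref{glue} holds at every dimer, simultaneously for polynomially many choices of the data, \emph{provided these choices are determined by $X_R\setminus B(b,2)$}.

The loss in Lemma~\ref{glue} is proportional to the growth. The next lemma uses the same inequality to show that the growth is small.

\begin{lemma}\label{growth}
Let $\psi=G_Y(\cdot,y_1)$, $z\in\cP$, $r\ge\sigma^4$ and $B(z,r)\subset B(0,R)$. Suppose that, for $x\in\cP\cap B(z,r/2)$ and $y\in\cP$ with $|y-y_1|\ge1$,
\begin{equation}
|\psi(y)|\ge e^{-\sigma D}\|\psi\|_x\|G_Y(\cdot,y)\|_x
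\label{G}
\end{equation}
whenever both functions have growth at most $D$ at $x$. Then $\psi$ has growth at most $\sigma^{55}+\sigma^3V_\psi(z)/r$ at $z$. If $V_\psi\ge\sigma^{54}$ on $B(z,r)$, it suffices to know (\ref{G}) when $\|\psi\|_x\le e^{-3\sigma D}\|G_Y(\cdot,y)\|_x$.
\end{lemma}

\begin{proof}
Put $\lambda=s/r$ and $U=V_\psi+\sigma^{52}/\lambda$. Let $x$ minimize $\Phi=\ln U+\lambda|\cdot-z|$ on $\cP\cap B(z,r)$. By (\ref{crude}), $0\le\ln U\le s/4$, so $|x-z|\le r/4$. Minimality gives $U(x')\ge(1-\lambda|x'-x|)U(x)$ at the lattice points $x'$ near $x$. Their unit balls cover $B(x,100s)$, so $\psi$ has growth at most $D=\sigma^{1/2}\lambda U(x)$ at $x$. Note that $D\ge\sigma^{52}$.

Let $y\in\cP$ with $|y-x|\le\sigma^3$. By (\ref{crude}), both $V_{G_Y(\cdot,y)}(x)$ and the growth of $G_Y(\cdot,y)$ at $x$ are at most $D$. If $V_\psi(x)\ge\sigma^{54}$, then $V_\psi(x)\ge4\sigma D$, so the additional condition in the statement is met. Equations (\ref{G}) and (\ref{point}) give $V_\psi(y)\le V_\psi(x)+2\sigma D$. If $|y-y_1|<1$, this follows from (\ref{crude}) instead. Thus
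\[
\ln U(y)\le\ln U(x)+\sigma^2\lambda .
\]
If $|x-z|>\sigma^3$, we could choose $y$ closer to $z$ by $\sigma^3/2$, contradicting minimality. So we may take $y=z$, and $\ln U(z)\le\min\Phi+\sigma^2\lambda$. Hence $U(x')\ge(1-2\sigma^2\lambda)U(z)$ at all lattice points within $101s$ of $z$, which proves the claim.
\end{proof}

\section{Existence of the localization length}\label{aD}

Let $E\in\cL$ and $T(x,y)=-\ln|G(x,y;E)|$. Fix $x,y,z\in B(0,r)$ at mutual distances at least $1$. Take $R=r^{20}$ and $Y=X_R$, and include these points in $\cP$. Lemma~\ref{weg} also controls $X_R\setminus B(b,2)$, whose law is that of $X_R$ conditioned on an event of probability bounded below. So (\ref{G}) holds w.o.p. By Lemma~\ref{growth} and (\ref{crude}), the Green's functions with sources at the three points have growth at most $2\sigma^{55}$ at each of them. Apply (\ref{G}) to the sources $x$ and $y$, once at $z$ and once at $x$. Together with (\ref{point}), this gives
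\begin{equation}
|G_Y(x,y)|\ge e^{-\sigma^{57}}|G_Y(x,z)G_Y(z,y)|,\qquad
|G_Y(x,y)|\ge e^{-\sigma^{57}}\|G_Y(\cdot,y)\|_x .
\label{two}
\end{equation}
The second bound and (\ref{crude}) control steps of length between $1$ and $2$, and the first bound lets us chain such steps. Since $\sigma^{59}\ll r^{1/100}$, Eq.~(\ref{loc}) gives, w.o.p.,
\begin{equation}
T(x,y)\le T(x,z)+T(z,y)+r^{1/100},\qquad T(x,y)\le r^{1/100}|x-y| .
\label{tri}
\end{equation}
We can now argue as in first-passage percolation \cite{adh}.

\begin{lemma}\label{shape}
The function $m$ is finite and continuous on $\cL$. For every $\eps>0$, w.o.p.\ as $|x-y|\to\infty$, and uniformly on compact subsets of $\cL$,
$T(x,y)\le(m(E)+\eps)|x-y|$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. Let $f(r)$ be the mean of $T(0,re)$ truncated to $[0,r^2]$, and put $m'=\liminf f(r)/r$. By (\ref{tri}), $f(2r)\le2f(r)+r^{1/2}$ for large $r$. So for large $r_1$ and every $\ell=2^jr_1$,
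\[
f(\ell)/\ell\le f(r_1)/r_1+2r_1^{-1/2}.
\]
In particular $m'<\infty$. Choose $r_1$ so that the right side is less than $m'+\eps$. By (\ref{loc}), $G(0,r_1e;E)$ is continuous in probability as a function of $E$. The same bound therefore holds at all $E'$ in a neighborhood of $E$.

For large $r$, take $\ell=2^jr_1\in[r^{1/10},2r^{1/10}]$. Cut the segment from $0$ to $re$ into pieces of length $\ell$ and a last piece of length between $\ell$ and $2\ell$. By (\ref{tri}), $T(0,re)$ is w.o.p.\ at most the sum of $T$ over the pieces of length $\ell$, plus $o(r)$. By (\ref{tri}) and (\ref{loc}), each term changes w.o.p.\ by at most $1$ if it is computed in a ball of radius $\ell^2$ around its piece. After truncation these variables are bounded by $\ell^2$, and they split into $O(\ell)$ families of independent variables. Hoeffding's inequality gives, w.o.p.\ and uniformly for $E'$ near $E$,
\begin{equation}
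T(0,re)\le(m'+2\eps)r .
\label{upperT}
\end{equation}
Comparison with (\ref{decay}) shows that $m(E')\le m'+2\eps$. It remains to prove $m(E)\ge m'$. Then $m(E)=m'$, the function $m$ is also upper semicontinuous, and uniformity follows by compactness.

Equation (\ref{upperT}) and the definition of $m'$ imply that $T(0,re)/r\to m'$ in probability. Take $\eps L$-nets, of bounded size, of $B(0,L+\eps L)$ and of $\partial B(0,2L)$. On an event $\Omega$ of probability tending to one, $T\ge(m'-C\eps)L$ between the two nets. Let $Y=X_R$ with $R=(3L)^{20}$, and let $\mathcal S=B(0,2L)\setminus B(0,2L-1)$. Fix $x\in B(0,L+\eps L)$, and join it, and each lattice point near $\mathcal S$, to a net point at distance of order $\eps L$. Equations (\ref{tri}), (\ref{upperT}) and (\ref{two}) show that, w.o.p., $\Omega$ implies
\[
\|G_Y(\cdot,x)\|_{\mathcal S}\le e^{-(m'-C\eps)L}.
\]
By Fubini's theorem, for any fixed $P$ and with probability tending to one, the set $Z$ of points $x$ where this bound fails has volume at most $L^{-P}$. We may also assume that $X_{2L}$ has at most $L^4$ points, which are $L^{-2}$ apart.

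Let $\psi$ be a field of norm one in $B(0,2L)$. By Lemma~\ref{rep}, $|\psi|\le e^{-(m'-C\eps)L}$ on $B(0,L+\eps L)\setminus Z$. Equation (\ref{point}) and interior estimates bound the $L^{5/2}$ norm of $\psi$ on $B(0,t)$ by $L^C\|\psi\|_{B(0,t+1)}$. H\"older's inequality on $Z$, with $P$ large, therefore gives
\[
\|\psi\|_{B(0,t)}\le e^{-(m'-C\eps)L}+L^{-1}\|\psi\|_{B(0,t+1)}\qquad(L\le t\le L+\eps L).
\]
Iteration shows that $(0,L)$ is $(m'-C\eps)$-opaque. Hence $m(E)\ge m'$.
\end{proof}

\section{Derivation of the decay rates}\label{aE}

We now finish the proof of Theorem~\ref{t1}. Let $I'\subset\cL$ be a compact interval with $I$ in its interior. We may take $\eps<\min_{I'}m$, and it suffices to obtain errors $C\eps$. We assume that $X_R$ is regular, that $N\le5R^3$, and that its points are $R^{-2}$ apart. This fails with probability $O(R^{-3})$. Put $\eta_1=\exp(-\ln^3R)$ and $\eta_2=\exp(-R^{1/2})$.

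\subsection{Removing one scatterer}

\begin{lemma}\label{transfer}
Let $\mathcal A$ be a property of pairs $(Y,E')$ that holds w.o.p.\ for $(X_R,E')$, uniformly in $E'\in I'$. Let $\eta\in\{\eta_1,\eta_2\}$. Then w.o.p., under the assumptions just made, every eigenvalue with $E_n\in I$ and $\Gamma_n\le\eta^2$ admits a point $x_n\in X_R$ and a number $E'$ with $|E'-E_n|\le\eta$ such that $(X_R-x_n,E')$ has property $\mathcal A$.
\end{lemma}

\begin{proof}
Write $K_Y=\Re M_Y$, and let $u$ be a unit eigenvector. From $u^*S_{X_R}u=\Gamma_n$ we get $\|S_{X_R}u\|\le(kN)^{1/2}\eta$. Hence $\|(K_{X_R}-E')u\|\le R^2\eta$ for all $|E'-E_n|\le\eta$.

Use (\ref{dil}) with $Z=X_R$, $E=E_n$ and $t=1+i\eta$. Since $u^*Q_Z(1)u=i\Gamma_n$ and $\|Q_Z''\|\le CR^4$, Taylor's formula gives
\[
\sum_{x\in X_R}x\cdot u^*(\nabla_xK_{X_R})u=\Re u^*Q_Z'(1)u\ge|E_n|/2 .
\]
So there are a point $x_n$ and a coordinate direction for which the derivative $\partial$ with respect to $x_n$ satisfies $|u^*(\partial K_{X_R})u|\ge R^{-5}$.

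Now fix $Y$ with $|Y|\le5R^3$, a number $E'$ and a coordinate direction. Let $\mathcal T$ be the set of $x\in B(0,R)$, at distance at least $R^{-2}$ from $Y$, for which some unit vector $u$ satisfies
\[
\|(K_{Y+x}-E')u\|\le R^2\eta,\qquad|u^*(\partial K_{Y+x})u|\ge R^{-5}.
\]
We claim that $|\mathcal T|\le R^C\eta$. Only one row and one column depend on $x$, so
$u^*(\partial K_{Y+x})u'=\bar u_x\,b_x(u')+\overline{b_x(u)}\,u'_x$. Here $b_x$ is a linear form of norm at most $R^7$, whose derivative in $x$ has norm at most $R^8$. On a line in the given direction, split $\mathcal T$ into $R^C$ classes, in each of which $x$, $u_x$ and $b_x(u)$ vary by at most $R^{-20}$. For $(x,u)$ and $(x',u')$ in one class,
\[
2R^2\eta\ge\big|u^*(K_{Y+x'}-K_{Y+x})u'\big|\ge\tfrac12R^{-5}|x'-x| .
\]
Each class thus has diameter at most $4R^7\eta$, which proves the claim.

Suppose that the conclusion fails for some eigenvalue. Then, for all $E'$ in an interval of length $2\eta$, the pair $(X_R-x_n,E')$ lacks $\mathcal A$ while $x_n$ lies in its set $\mathcal T$. By Markov's inequality and the Mecke formula, this has probability at most
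$\eta^{-1}\int_{I'}R^C\eta\;\mathbb P[(X_R,E')\text{ lacks }\mathcal A]\,dE'$.
\end{proof}

Put $\ell=R^{1/1000}$ and $r_0=\ell^{18}$. We take for $\mathcal A$ the following three conditions.
\begin{enumerate}
\item[(a)] At $E'$, the resolvents of $M_Y$ and of all $M_{Y\setminus B(b,2)}$, $b\in\Z^3$, have norm at most $\exp(\ln^2R)$.
\item[(b)] Equation (\ref{decay}) holds with $\mu=m(E')-\eps$ for $|\zeta-E'|\le\exp(-2\ln^2R)$.
\item[(c)] For lattice points with $d(x)\ge r_0/2$ and $\ell/2\le|x-y|\le2\ell$, the function $G_Y(\cdot,y;E')$ has growth at most $2\sigma^{55}$ at $x$, and $\|G_Y(\cdot,y;E')\|_x\ge e^{-(m(E')+\eps)|x-y|}$.
\end{enumerate}
They hold w.o.p.\ by Lemmas~\ref{weg}, \ref{msa}, \ref{glue}, \ref{growth} and \ref{shape}, together with (\ref{crude}) and (\ref{loc}).

Call an eigenvalue \emph{narrow} if $E_n\in I$ and $\Gamma_n\le\eta_1^2$. Its center $x_n$ is the point given by Lemma~\ref{transfer}, with $\eta=\eta_2$ if $\Gamma_n\le\eta_2^2$ and with $\eta=\eta_1$ otherwise. Write $Y=X_R-x_n$ and $\psi=G_Y(\cdot,x_n;\zeta_n)$. By (a), $\psi_n$ is $\psi$ times a factor of modulus between $e^{-s}$ and $1$.

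We use the following observation twice. Let $Y'$ be $Y$ or $Y\setminus B(b,2)$, let $f=F_{Y'}(x_n;\cdot)$, and let $\tau=\exp(-5\ln^2R)$. By (a), $|f''|\le\exp(4\ln^2R)$ within $2\tau$ of $\zeta_n$. If $f(\zeta_n)=o(\tau)$, then (\ref{herg}) at $\zeta_n-i\tau$ forces $|f'(\zeta_n)|\ge\frac12$. By Rouch\'e's theorem,
\begin{equation}
f\text{ has exactly one zero within $\tau$ of $\zeta_n$, at distance at most }4|f(\zeta_n)| .
\label{root}
\end{equation}
For $Y'=Y$, Eq.~(\ref{schur}) then shows that narrow eigenvalues are simple and $\tau$ apart. The identity $(\zeta_n-\bar\zeta_j)u_j^*u_n=2i\,u_j^*S_{X_R}u_n$ gives $|u_j^*u_n|\le R^{-10}$ for distinct narrow eigenvalues.

\subsection{Upper bounds and exceptional modes}

Apply (b) and (\ref{point}) around $x_n$ to the fields $\phi^\omega_Y$ and $G_Y(x',\cdot)$, and integrate the second bound over $x'\in B(x,1)$. With (\ref{width}), this gives
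\begin{equation}
\Gamma_n\le e^{Cs-2\mu d_n},\qquad\|\psi\|_x\le e^{Cs-\mu\min(|x-x_n|,d_n)} .
\label{upper}
\end{equation}
Fix a small $\beta>0$, and call a narrow eigenvalue \emph{deep} if $d_n\ge\beta R$. For deep eigenvalues, (\ref{upper}) proves (\ref{main3}) and the upper bounds in (\ref{main1}) and (\ref{main2}). It also shows that $\Gamma_n\le\eta_2^2$, so $|\zeta_n-E'|\le2\eta_2$. Hence (c) holds at $\zeta_n$ as well, up to factors of $2$.

By (b), the eigenvectors of the other narrow eigenvalues are exponentially small at depth greater than $2\beta R$. Their restrictions to the remaining points are almost orthonormal, hence linearly independent. So, w.o.p., there are at most $C\beta R^3$ of them.

To count the eigenvalues that are not narrow, put $h_y(E)=-\Im(M_{X_R}-E)^{-1}_{yy}\ge0$ for real $E$. Then $\int h_y\,dE\le\pi$, and
\[
\sum_yh_y(E)=\sum_n\frac{\Gamma_n}{(E-E_n)^2+\Gamma_n^2}.
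\]
By (\ref{flux}), $h_y(E)$ is $k$ times the mean square charge of $\phi^\omega_{X_R}$ at $y$. Use Lemma~\ref{weg} and (\ref{decay}) with $\alpha=4$. W.o.p., $h_y(E)\le e^{Cs-c\,d(y)}$ for all $y$ and all $E\in I'$ outside a set of measure $\exp(-c\ln^4R)$. On that set, the terms with $\Gamma_n>\eta_1^2$ have a negligible integral. Hence
\begin{equation}
\sum_{n:\ \Gamma_n>\eta_1^2}\int_{I'}\frac{\Gamma_n\,dE}{(E-E_n)^2+\Gamma_n^2}\le R^{5/2}.
\label{broad}
\end{equation}
Each term with $E_n\in I$ and $\Gamma_n\le1$ is at least $c$. For small $\beta$, all but $\eps R^3$ of the eigenvalues in Theorem~\ref{t1} are therefore deep.

\subsection{Lower bound on the modes}

Fix a deep eigenvalue, and put $\omega=-x_n/|x_n|$. Let $\psi_2$ be $\phi_Y^\omega$, or $G_Y(\cdot,y)$ with $y\in\cP$, taken at $\zeta_n$. We claim that if $B(x,s)\subset B(0,R)$ and both $\psi$ and $\psi_2$ have growth at most $D$ at $x$, then
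\begin{equation}
\|\psi\|_x\le e^{-3\sigma D}\|\psi_2\|_x\quad\Longrightarrow\quad|\psi_2(x_n)|\ge e^{-\sigma D}\|\psi\|_x\|\psi_2\|_x .
\label{eglue}
\end{equation}
Lemma~\ref{glue} does not apply directly, because $\zeta_n$ depends on the dimer. Choose a dimer at $b\in B(x,s)$ with both sources outside $B(b,2)$, and put $Y_0=Y\setminus B(b,2)$. The Schur formula gives
$0=F_Y(x_n;\zeta_n)=F_{Y_0}(x_n;\zeta_n)-a_1^T\mathcal M^{-1}a_1$. By (\ref{compare}) and (\ref{root}), the matrix $M_{Y_0+x_n}$ has an eigenvalue $\zeta^0$ with
\[
|\zeta^0-\zeta_n|\le e^{8s+2D}\|\psi\|_x^2 .
\]
The pair $(x_n,\zeta^0)$ belongs to a family of at most $N^2$ pairs determined by $X_R\setminus B(b,2)$. So, w.o.p., Lemma~\ref{glue} does apply to $Y$ at $\zeta^0$. Passing from $\zeta_n$ to $\zeta^0$ changes $\psi_2(x_n)$, and both fields in $L^2(B(x,100s))$, by at most
\[
e^{Cs+2D}\|\psi\|_x^2\le e^{-2\sigma D}\|\psi\|_x\|\psi_2\|_x .
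\]
Both norms are at most $e^{3s}$, so the growths at $\zeta^0$ are at most $2D$. The change is also negligible compared with the lower bound of Lemma~\ref{glue}. This proves (\ref{eglue}).

Let $z$ be a lattice point with $2r_0\le|z-x_n|\le d_n-r_0$. Choose lattice points $z_1,\dots,z_J=z$ along the segment from $x_n$ to $z$, each within distance $1$ of it, with $|z_1-x_n|=r_0+O(1)$ and steps of length in $[\ell/2,2\ell]$. Put
$r_i=\frac12\min(|z_i-x_n|,\,d_n-|z_i-x_n|)$ for $i\ge1$. By (\ref{upper}), $V_\psi\ge cr_0$ on $B(z_i,r_i)$. Since $G_Y(x_n,y)=\psi(y)$, Eq.~(\ref{eglue}) and Lemma~\ref{growth} show that $\psi$ has growth at most
\[
D_i=4\sigma^{55}+\sigma^3V_\psi(z_i)/r_i
\]
at $z_i$. By (c), so does $G_Y(\cdot,z_{i+1})$. The condition in (\ref{eglue}) holds because $V_\psi(z_i)\gg\sigma D_i+\ell$. Therefore
\[
V_\psi(z_{i+1})\le(1+\sigma^4/r_i)V_\psi(z_i)+(m(E')+\eps)|z_{i+1}-z_i|+\sigma^{57}.
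\]
We have $\sum_i\sigma^4/r_i\le C\sigma^4\ell^{-1}\ln R\to0$ and $\sigma^{57}=o(\ell)$. Also $V_\psi(z_1)\le R^{1/3}$ by (\ref{crude}). Hence
\begin{equation}
V_\psi(z)\le(m(E_n)+2\eps)|z-x_n|+2R^{1/3},
\label{lower}
\end{equation}
which completes the proof of (\ref{main2}).

\subsection{Lower bound on the decay rates}

We first show that the scatterers cannot cancel the incident wave just outside the sphere. Put $x(t)=-(R+r_0+t)\omega$. For $y\in Y$ we have $|x(t)-y|^2=(a_y+t)^2+b_y^2$ with $a_y\ge r_0$. So $g(x(t)-y)$ extends holomorphically to the half-disk $|t|\le r_0/4$, $\Im t\ge0$, and is bounded by $1$ there. On this half-disk,
\[
h(t)=e^{ikt}\phi^\omega_Y(x(t);\zeta_n)=e^{-ik(R+r_0)}+O(e^{2s-k\Im t}).
\]
Thus $|h|\le e^{3s}$ and $|h(ir_0/8)|\ge\frac12$. The two-constants theorem gives a real $t$ with $|h(t)|\ge e^{-Cs}$.

Let $z$ be a lattice point nearest to $-(R-2r_0)\omega$, so that $|z-x_n|=d_n-2r_0+O(1)$. Lemma~\ref{uc}, centered at $x(t)$ with $W=4r_0$, gives $\|\phi_Y^\omega\|_z\ge e^{-R^{1/3}}$. By Lemma~\ref{growth} and (\ref{lower}), both $\psi$ and $\phi^\omega_Y$ have growth at most $D=C\sigma^3R/r_0$ at $z$. Here $\sigma D=o(R)$, while $V_\psi(z)\ge c\beta R$ by (\ref{upper}). So (\ref{eglue}) applies, and with (\ref{lower}) it gives
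\[
|\phi_Y^\omega(x_n;\zeta_n)|\ge e^{-(m(E_n)+3\eps)d_n}.
\]
As a function of the direction $\omega'$, the quantity $\phi_Y^{\omega'}(x_n)=\sum_yv_ye^{ik\omega'\cdot y}$ is within $e^{-R^2}$ of a polynomial of degree at most $R^2$. The maximum of such a polynomial on the sphere is at most $CR^2$ times its $L^2$ norm. Since $\|v\|\le e^s$, Eq.~(\ref{width}) gives $\Gamma_n\ge e^{-2(m(E_n)+4\eps)d_n}$. This completes the proof of Theorem~\ref{t1}. \qed

\section{Derivation of the limit distribution}\label{aF}

We prove Theorem~\ref{t2}. For $y\in X_R$, let $\nu_y$ be the probability measure defined by
\[
\int\frac{\nu_y(dE')}{E'-\zeta}=(M_{X_R}-\zeta)^{-1}_{yy}=\frac1{F_{X_R-y}(y;\zeta)},\qquad\Im\zeta<0 .
\]
These quantities are bounded by $1/|\Im\zeta|$. Let $\zeta\in E-i(0,w]$ with $E\in\cL$. By (\ref{loc}) and the Mecke formula, at depth greater than $R^{1/2}$ they can be computed from $X\cap B(y,R^{1/2})$ with a negligible mean error. A variance estimate then gives a law of large numbers with limit $\EE[1/F(0;\zeta)]$. Stieltjes transforms on a segment determine a vague limit. So, in probability,
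\[
\Theta_R=\frac1N\sum_y\delta_{y/R}\otimes\nu_y\ \longrightarrow\ \Theta=\mathrm{Unif}(B(0,1))\otimes\nu,
\]
where $\nu$ has Stieltjes transform $\EE[1/F(0;\zeta)]$.

We may assume that $\varphi$ is supported in the interior of an interval $I\subset\cL$. Consider the measures $N^{-1}\sum_{n\text{ narrow}}\delta_{x_n/R}\otimes\delta_{E_n}$, and let $\Xi$ be a limit point along a subsequence on which the preceding estimates hold almost surely. The measure $\sum_y\nu_y$ is the sum of the Cauchy laws with centers $E_n$ and widths $\Gamma_n$. By (\ref{broad}), $\Xi$ and $\Theta$ therefore have the same marginal on the interior of $I$. By the count of the eigenvalues that are not deep, $\Xi$ gives no mass to the unit sphere.

Fix $\zeta$ with $\Im\zeta<0$, and put $P(E)=|\Im\zeta|/|E-\zeta|^2$. The narrow eigenvectors are almost orthonormal, and they are approximate eigenvectors of both $M_{X_R}$ and its adjoint. Since $-\Im(M_{X_R}-\zeta)^{-1}$ is positive, it follows that
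\[
-\Im(M_{X_R}-\zeta)^{-1}\ge\sum_{n\text{ narrow}}P(E_n)u_nu_n^*-o(1).
\]
Take the trace against $\chi(y/R)$, where $\chi\ge0$ is continuous with compact support in $B(0,1)$. By (\ref{main3}), $\int\chi P\,d\Theta\ge\int\chi P\,d\Xi$. Letting $\Im\zeta\to0$ gives $\Theta\ge\Xi$. The marginals agree, so $\Theta=\Xi$ over the interior of $I$. The centers are thus asymptotically uniform, and a fraction $(1-t)_+^3$ of them has depth at least $tR$. Equation (\ref{law}) now follows from (\ref{main1}) and (\ref{broad}).

It remains to show that $\nu$ has no gap in $\cL$. Suppose that it vanishes near some $E\in\cL$. By (\ref{herg}),
\[
\tau\,\EE|F(0;E-i\tau)|^{-2}\le-\Im\EE\,[1/F(0;E-i\tau)]\le C\tau .
\]
By Fatou's lemma and stationarity, $F(\cdot;E)^{-2}$ is almost surely locally integrable. The function $F(\cdot;E)$ is real and smooth off $X$. It cannot change sign, since otherwise $F^{-2}$ would fail to be integrable along a family of parallel segments of positive measure. By ergodicity its sign is deterministic. By the Mecke formula, $F_{X+y}$ has the same constant sign for almost every $y$. But
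\[
F_{X+y}(x)=F(x)-G(x,y)^2/F(y)
\]
takes the opposite sign as $x\to y$. This contradiction completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{mpz} M. M\'ezard, G. Parisi, and A. Zee, Nucl. Phys. B \textbf{559}, 689 (1999).
\bibitem{foldy} L. L. Foldy, Phys. Rev. \textbf{67}, 107 (1945).
\bibitem{rusek} M. Rusek, J. Mostowski, and A. Or{\l}owski, Phys. Rev. A \textbf{61}, 022704 (2000).
\bibitem{ss14} S. E. Skipetrov and I. M. Sokolov, Phys. Rev. Lett. \textbf{112}, 023905 (2014).
\bibitem{ss18} S. E. Skipetrov and I. M. Sokolov, Phys. Rev. B \textbf{98}, 064207 (2018).
\bibitem{terraneo} M. Terraneo and I. Guarneri, Eur. Phys. J. B \textbf{18}, 303 (2000).
\bibitem{weiss} M. Weiss, J. A. M\'endez-Berm\'udez, and T. Kottos, Phys. Rev. B \textbf{73}, 045103 (2006).
\bibitem{pinheiro} F. A. Pinheiro, M. Rusek, A. Or{\l}owski, and B. A. van Tiggelen, Phys. Rev. E \textbf{69}, 026605 (2004).
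\bibitem{gs} A. Goetschy and S. E. Skipetrov, Phys. Rev. E \textbf{84}, 011150 (2011); arXiv:1102.1850.
\bibitem{ghk} F. Germinet, P. D. Hislop, and A. Klein, J. Eur. Math. Soc. \textbf{9}, 577 (2007).
\bibitem{hkk} P. D. Hislop, W. Kirsch, and M. Krishna, Math. Nachr. \textbf{278}, 627 (2005).
\bibitem{ammari} H. Ammari, X. Fu, W. Jing, J. Qiu, and A. Uhlmann, arXiv:2611.03286.
\bibitem{kmn} M. Kaminaga, T. Mine, and F. Nakano, arXiv:2406.02256.
\bibitem{klopp} F. Klopp, Anal. PDE \textbf{9}, 259 (2016).
\bibitem{sznitman} A.-S. Sznitman, Comm. Pure Appl. Math. \textbf{47}, 1655 (1994).
\bibitem{bk} J. Bourgain and C. E. Kenig, Invent. Math. \textbf{161}, 389 (2005).
\bibitem{lp} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017).
\bibitem{am} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
\bibitem{fs} J. Fr\"ohlich and T. Spencer, Commun. Math. Phys. \textbf{88}, 151 (1983).
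\bibitem{gk} F. Germinet and A. Klein, Commun. Math. Phys. \textbf{222}, 415 (2001).
\bibitem{rt} J. Rauch and M. Taylor, J. Funct. Anal. \textbf{18}, 27 (1975).
\bibitem{brudnyi} A. Brudnyi, Ann. of Math. \textbf{149}, 511 (1999).
\bibitem{nsv} F. Nazarov, M. Sodin, and A. Volberg, Israel J. Math. \textbf{133}, 269 (2003).
\bibitem{bourgain} J. Bourgain, J. Stat. Phys. \textbf{134}, 969 (2009).
\bibitem{adh} A. Auffinger, M. Damron, and J. Hanson, \emph{50 Years of First-Passage Percolation} (American Mathematical Society, 2017).
\end{thebibliography}

\end{document}
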